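# The worst-case sensitivity of separable traffic equilibrium costs, with a square-root law in the number of OD pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Josefsson and Patriksson (2007) argue that the equilibrium travel costs of a separable traffic model remain locally Lipschitz continuous even where the link flows do not. We investigate how large the Lipschitz constant can be when demands are fixed. In a network with $m$ links and $k$ origin–destination (OD) pairs, changing continuous, non-negative, non-decreasing link cost functions by at most $\delta$ changes every equilibrium OD cost by at most $m^2(ek)^{m/2}\delta$.

Our main result is that the base $\sqrt k$ cannot be improved by more than a logarithmic factor. There is an absolute constant $c>0$ such that, for every $k\ge2$ and every $m$ that is large enough in terms of $k$, some acyclic network with at most $m$ links and $k$ OD pairs has an OD cost whose derivative with respect to one toll is at least $(c\sqrt k/\log k)^m$. All routes are permitted, the link costs are affine and strictly increasing, and the equilibrium is strictly complementary. The worst-case amplification per link in large networks is therefore $k^{1/2+o(1)}$.

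## Introduction and contributions

Josefsson and Patriksson (2007) stress that the sensitivity of equilibrium costs should not be derived from that of equilibrium flows. Flows may react violently to a toll when link costs are nearly flat, while costs stay under control. This suggests that the cost sensitivity has a bound in which the slopes of the link costs play no role. We ask how good such a bound can be.

Let $\Lambda(m,k)$ be the supremum of the change in an equilibrium OD cost per unit of toll on one link, taken over separable fixed demand models with at most $m$ links and $k$ OD pairs. We prove that

$$
\left(\frac{c\sqrt k}{\log k}\right)^{m}\le\Lambda(m,k)\le m^2\left(\sqrt{ek}\right)^{m},\qquad k\ge2,\quad m\ge m_0(k). \tag{1}
$$

The upper bound (Theorem 2) holds for every $m$. The lower bound (Theorem 9) is the main contribution. It uses no degeneracy, since the equilibrium in our example is an affine function of the toll near zero.

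The closest earlier work in traffic theory is that of Englert, Franke, and Olbrich (2010). They show that with one OD pair no link flow changes by more than the demand does, and that there is no network-independent bound for several pairs. Amplification of order $2^{\Omega(m)}$ can be obtained by encoding repeated doubling, in the spirit of Itai (1978); see Section 3.2. Bernstein, Bodwin, and Wein (2023) give related exponential lower bounds on the weights needed to preserve shortest paths. We have found no published example in which the equilibrium sensitivity grows faster than exponentially in the total number of links.

Bounds that are independent of slopes are known for weighted projections (Stewart, 1989; Todd, 1990), and are governed by circuit imbalances (Ekbatani, Natura, and Végh, 2021). Our upper bound combines a proximity argument of the type used by Cook et al. (1986) with a determinant estimate that treats each origin separately.

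For arbitrary $m\times m$ matrices with entries $0$ and $1$, Alon and Vu (1997), building on Håstad (1994), obtain inverses with entries of size $m^{(1/2+o(1))m}$. One cannot simply declare the rows of such a matrix to be the used routes. If two shortest routes pass through the same two nodes in the same order, then their middle parts can be exchanged, which creates further equations. Shortest route systems are indeed more restricted than general set systems (Bodwin et al., 2024). They can still have superexponential subdeterminants (arXiv:2612.47681, Theorem F.1), but this is not enough here, because a sensitivity is a ratio of two subdeterminants.

To reach the exponent $1/2$, we make almost every link carry an unknown of its own, and make an average equation contribute a factor of almost $\sqrt k$. The equations come from a signed matrix $A$ for which $A^{\mathrm T}A$ has large *integer* eigenvalues (Section 4). Integrality lets us connect the eigendirections exactly in series, so that their gains multiply. We then lay out $A$ in a network whose auxiliary links are shared by many equations (Section 5). A covering graph removes the unwanted routes that this sharing would create.

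Three of the devices have precedents. Lattice displacements are used to control paths by Hesse (2003) and Coppersmith and Elkin (2006). Anticommuting signs are used to control a spectrum by Huang (2019). Our switches are butterfly networks; cf. Preparata and Vuillemin (1981).

## 1 The traffic model

We consider a directed network with link set $\mathcal L$, where parallel links are allowed. Each OD pair $\kappa$ has a fixed demand $d_\kappa>0$, which may be distributed over all the simple routes that join it. The route flows add up to link flows $v_l$. Link $l$ costs $t_l(v_l)$, and route costs are additive.

A flow is an *equilibrium* if every used route has the least cost in its OD pair. That cost is denoted by $\pi_\kappa$. The equilibrium is *strictly complementary* if every least-cost route is used. A *toll* $\rho$ on a link adds $\rho$ to its cost function.

**Assumption 1** (link costs). Each function $t_l:\mathbb R_+\to\mathbb R_+$ is continuous and non-decreasing. □

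Under this assumption equilibria exist (Beckmann, McGuire, and Winsten, 1956). The equilibrium costs are unique, as the case $\delta=0$ of Theorem 2 shows. Logarithms are natural.

## 2 An upper bound on the cost sensitivity

We say that a vector $g$ *conforms* to $z$ if $g_lz_l>0$ whenever $g_l\neq0$.

**Theorem 2** (upper bound). *Consider a network with $m$ links, at most $k$ origins, and fixed demands. Let $t$ and $\tilde t$ satisfy Assumption 1, with $|\tilde t_l-t_l|\le\delta$ at all feasible link flows. Then any corresponding equilibria $v$ and $\tilde v$ satisfy*

$$
\|\tilde t(\tilde v)-t(v)\|_\infty\le m(ek)^{m/2}\delta,\qquad \|\tilde\pi-\pi\|_\infty\le m^2(ek)^{m/2}\delta .
$$

*Proof.* Put $y:=\tilde t(\tilde v)-t(v)$. Let $v^o$ and $\tilde v^o$ be the link flows from origin $o$. Let $C_o$ be the cone of signed circulations that conform to $z^o:=\tilde v^o-v^o$.

If $g\in C_o$ and $\varepsilon>0$ is small, then $v^o+\varepsilon g$ and $\tilde v^o-\varepsilon g$ are non-negative. The flows $v^o$ and $\tilde v^o$ have minimum cost under $t(v)$ and $\tilde t(\tilde v)$, respectively. Hence $y^{\mathrm T}g\le0$.

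Thus $y$ belongs to the pointed polyhedral cone of vectors $\xi$ that conform to $y$ and satisfy $\xi^{\mathrm T}g\le 0$ on every $C_o$. Write $y$ as a sum of at most $m$ non-zero vectors on extreme rays of this cone, and let $\xi$ be one of them.

Some non-zero entry of $\xi$ has modulus at most $\delta$. Otherwise $|y_l|>\delta$ on the support of $\xi$, and by monotonicity $\tilde v_l-v_l$ has the sign of $y_l$ there. This would give $0<\xi^{\mathrm T}(\tilde v-v)=\sum_o\xi^{\mathrm T}z^o\le0$.

We next bound the ratios between the non-zero entries of $\xi$. Let its support have $r+1$ elements. By extremality, $\xi$ is, up to scale, the only vector that vanishes off this support and is orthogonal to all the faces $C_o\cap\xi^\perp$. Each face spans the circulation space of a subgraph. That space is the row space of a fundamental cycle matrix, which is totally unimodular.

By Cramer's rule, the entries of $\xi$ are therefore proportional to integers $\pm\det F$. Here $F$ is an $r\times r$ matrix consisting of at most $k$ totally unimodular row blocks $F_o$, with $r_o$ rows each. Fischer's inequality and the Cauchy–Binet formula give

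$$
(\det F)^2\le\prod_o\det(F_oF_o^{\mathrm T})\le\prod_o\binom r{r_o}\le\binom{kr}{r}\le(ek)^r .
$$

So $\|\xi\|_\infty\le(ek)^{m/2}\delta$, and the first bound follows. The second holds because a route has at most $m$ links. □

## 3 The basis for our construction

### 3.1 Linear equations as equilibrium conditions

A *skeleton* is an acyclic network with OD pairs and positive link lengths $w_l$, in which each link is declared either *rigid* or *flexible*. A vector $y\in\mathbb R^{\mathcal L}$ is *admissible* if it vanishes on the rigid links and, in each OD pair, has the same sum along all shortest routes. One should think of $y$ as a cost change that preserves the equilibrium conditions.

A skeleton *realizes* a homogeneous linear system if the unknowns can be identified with distinct flexible links so that the restrictions of the admissible vectors to these links are exactly the solutions.

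**Lemma 3** (appending equations). *Suppose that a skeleton realizes a system. Append $r$ equations of the form $\xi+\xi'=\xi''$, in old or new unknowns that need not be distinct. The enlarged system is realized by a skeleton with two more OD pairs and $O(r)$ more links.*

*Proof.* For each equation, join two new nodes by a path of two flexible links of length $1$ and by a flexible link of length $2$. Place these $r$ graphs in parallel between a new origin and a new destination. Each is entered by a flexible link and left by a rigid link, both of length $1$. Admissibility imposes one addition in each graph. It imposes nothing else on their links, since the values on the entering links can equalize the route sums.

Each unknown in the new equations is now represented by a group of links, whose values must be made equal. Subdivide each of these links into three, with the same total length. Let the outer parts be rigid, and let all the middle parts be flexible and have a common small length $\varepsilon$.

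For each group add two nodes. Join the first to the tails of the group's middle links, and join their heads to the second, by rigid links of length $1$. Join a second new origin to all the first nodes by flexible links, and all the second nodes to a second new destination by rigid links, again of length $1$.

The shortest routes of this OD pair have length $4+\varepsilon$, and each passes through a single middle link. They impose exactly the equalities within the groups. The other OD pairs acquire no new routes, and the network remains acyclic. □

Every homogeneous equation with integer coefficients can be expressed by finitely many such additions, with auxiliary unknowns. In particular, $\xi+\xi=\xi$ provides the value zero.

**Lemma 4** (from a skeleton to a traffic model). *Suppose that a skeleton has flexible links $a\ne b$ such that every admissible vector satisfies $y_b=\Gamma y_a$, where $\Gamma>0$, and some admissible vector has $y_a=1$. After adding one link and one OD pair $\kappa$, one can choose demands and positive, strictly increasing affine costs for which the equilibrium is strictly complementary and*

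$$
\frac{\partial\pi_\kappa}{\partial\rho}=\frac{\partial v_a}{\partial d_\kappa}\ge\frac\Gamma2\qquad\text{at }\rho=0,
$$

*where $\rho$ is a toll on $a$. The network remains acyclic.*

*Proof.* Split off a rigid initial part of $b$. Let $\kappa$ join the ends of the remaining link $b$, which is then its only route.

Put the same small positive flow on every shortest route. This defines the demands and the link flows $v^*$. Set

$$
t_l(v_l):=w_l+D_l(v_l-v_l^*),
$$

where $D_l=\eta\in(0,1]$ if $l$ is rigid or $l=a$, and $D_l=1$ otherwise. The costs are positive if the flows are small enough, and the chosen flow is a strictly complementary equilibrium.

Let $W\subseteq\mathbb R^{\mathcal L}$ be spanned by the differences between shortest routes of the same OD pair. Let $D$ be the diagonal matrix of slopes, and let $e_l$ denote a unit vector. There is a unique $v'\in W$ such that $y:=e_a+Dv'$ is orthogonal to $W$. For small $|\rho|$, the flow $v^*+\rho v'$ is an equilibrium with link costs $w+\rho y$. (Thus $v'$ solves the sensitivity problem of Josefsson and Patriksson.) In particular, $\partial\pi_\kappa/\partial\rho=y_b$.

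Since $D^{-1}(y-e_a)\in W$, the vector $y$ solves

$$
\underset{y\in W^\perp}{\text{minimize}}\quad (y-e_a)^{\mathrm T}D^{-1}(y-e_a). \tag{2}
$$

An admissible vector with $y_a=1$ has an objective value that does not depend on $\eta$. As $\eta\to0$, the minimizers therefore stay bounded, and each of their cluster points is admissible and has $y_a=1$. Hence $y_b\to\Gamma$, and we fix $\eta$ such that $y_b\ge\Gamma/2$.

The derivative of the link flows with respect to $d_\kappa$ is likewise the vector $v''\in e_b+W$ with $Dv''\perp W$. Consequently $y_b=y^{\mathrm T}v''=v''_a+(v')^{\mathrm T}Dv''=v''_a$. □

### 3.2 A first example

Apply Lemma 3 to the empty skeleton and the equations $\xi_j+\xi_j=\xi_{j+1}$, $0\le j<r$. Lemma 4 then gives a network with three OD pairs, $O(r)$ links, and a cost derivative of at least $2^{r-1}$.

Here every term of every equation has private links. A gain of $\sqrt k$ per link requires long equations, and these must share their links.

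### 3.3 Sharing links between equations

A *diamond* is a pair of directed paths, called its sides $+$ and $-$, that have the same first node, the same last node, and nothing else in common. A *strand* is a sequence of diamonds in series.

A *plan* is an acyclic graph with rigid and flexible links, together with a number of *classes*. Each class is a family of node-disjoint strands. Different classes may share nodes and links. The *system of the plan* has an unknown for each flexible link. For each diamond it has an equation, stating that the unknowns on the two sides have equal sums.

We wish to turn each class into an OD pair whose shortest routes follow its strands. Call an integer function $\gamma$ on the links *coherent* if

- the two sides of each diamond have the same $\gamma$-sum; and
- there are integers $p(f)$ for the flexible links and $p(\Delta)$ for the diamonds such that, whenever $f$ lies on a side of $\Delta$, the $\gamma$-sum of the links preceding $f$ on that side is $p(f)-p(\Delta)$.

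Sums of coherent functions are coherent. A plan is *separated* if there are real link lengths $w$ and, for each class $\kappa$, a coherent function $\gamma^\kappa$ such that

$$
w_l+\gamma^\kappa_l\ \begin{cases}
=0&\text{if $l$ belongs to class $\kappa$},\\
>0&\text{if $l$ does not belong to class $\kappa$ but its tail does},\\
\ge0&\text{otherwise.}
\end{cases} \tag{3}
$$

**Lemma 5** (realization of many copies). *Consider a separated plan with $m'$ links, $s'$ strands and $k'$ classes. For every positive integer $R$, some skeleton with $k'$ OD pairs and at most $(m'+2s')(R+C')^{k'}$ links realizes $R^{k'}$ independent copies of its system. The constant $C'$ depends only on the plan.*

*Proof.* Collect the functions $\gamma^\kappa$, and the associated integers $p$, into vectors in $\mathbb Z^{k'}$. Form a graph with nodes $(\nu,\zeta)$, where $\nu$ is a node of the plan and $\zeta\in\mathbb Z^{k'}$ is a *position*. A link $l$ from $\nu$ to $\nu'$ lifts to links from $(\nu,\zeta)$ to $(\nu',\zeta+\gamma_l)$, with the length and type of $l$.

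By coherence, diamonds lift to diamonds and strands to strands. The lifted strands of one class are node-disjoint.

For $u\in\mathbb Z^{k'}$, let $f_u$ be the lift of the flexible link $f$ whose tail has position $u+p(f)$. Let $\Delta_u$ be the lift of $\Delta$ that starts at position $u+p(\Delta)$. The flexible links on $\Delta_u$ are exactly the $f_u$ with $f$ on $\Delta$. The lifted equations therefore split into independent copies of the system, one for each $u$.

For $u\in\{1,\dots,R\}^{k'}$, keep all links $f_u$ and all lifted strands that contain some $\Delta_u$. Delete everything else. The remaining positions lie in a box with $R+C'$ values per coordinate.

Give class $\kappa$ a new origin and a new destination. Suppose that a kept strand of this class starts at position $\zeta$ and ends at position $\zeta'$. Join the origin to its start by a flexible link of length $-\zeta_\kappa$, and join its end to the destination by a rigid link of length $\zeta'_\kappa$.

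The length of any route of this OD pair equals the sum of $w+\gamma^\kappa$ over its lifted links. By (3) it is non-negative, and it is zero exactly when the route follows one strand from start to end. Hence $y$ is admissible exactly when it vanishes on the rigid links, satisfies all kept diamond equations, and gives equal totals to the strands of each class, entering links included.

The values on the entering links can always meet the last condition. Copies with $u\notin\{1,\dots,R\}^{k'}$ may be present in part, but they involve other unknowns, which can be set to zero. So the required copies are realized.

Finally, number the nodes in topological order, and add to each length a large common multiple of the increase in node number along the link. All lengths become positive, and the shortest routes are unchanged. □

## 4 A matrix with large integer eigenvalues

Let $I:=\{0,\dots,n-1\}$, and let $\mathcal X$ be the set of $0$–$1$ matrices indexed by $I\times I$. Write $E_{si}$ for the matrix with a single one, in row $s$ and column $i$. Put $N:=n2^{n^2}$. We define an $N\times N$ matrix $A$, acting on functions on $\mathcal X\times I$, by

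$$
(Ay)(x,s):=\sum_{i:\,x_{si}=1}(-1)^{x_{s0}+\dots+x_{s,i-1}}\;y(x-E_{si},\,i). \tag{4}
$$

For $x\in\mathcal X$, let $x^\star$ be given by $x^\star_{si}:=1-x_{is}$. Note that $x^{\star\star}=x$ and $(x-E_{si})^\star=x^\star+E_{is}$.

**Lemma 6** (transposition). *There are signs $\epsilon_t(x,s)$ such that the recursion*

$$
y_{t+1}(x^\star,s)=\epsilon_t(x,s)\,(Ay_t)(x,s),\qquad (x,s)\in\mathcal X\times I,\quad 0\le t<2K, \tag{5}
$$

*gives $y_{2K}=(A^{\mathrm T}A)^Ky_0$.*

*Proof.* Let $(Jy)(x,i):=y(x^\star,i)$. Both $A^{\mathrm T}$ and $JAJ$ have a non-zero entry in row $(x',i)$ and column $(x,s)$ exactly when $x=x'+E_{si}$.

Let $\ell$ be the number of ones of $x'$ to the left of the cell $(s,i)$ in its row, and let $u$ be the number above it in its column. The two entries are $(-1)^\ell$ and $(-1)^{s-u}$, respectively.

Let $\operatorname{inv}(x)$ count the pairs of ones of $x$ in which one lies strictly above and strictly to the right of the other. Let $R(x,s)$ count the ones of $x$ in the rows before $s$. Let $C(x',i)$ count those of $x'$ in the columns before $i$. Then

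$$
\ell+u\equiv R(x,s)+C(x',i)+\operatorname{inv}(x)-\operatorname{inv}(x')\pmod 2,
$$

because the right-hand side counts the ones in each of the upper left, upper right and lower left quadrants of $(s,i)$ twice.

The ratio of the two entries is thus a sign depending on $(x',i)$ times a sign depending on $(x,s)$. So $A^{\mathrm T}=D_1JAJD_2$ for diagonal sign matrices $D_1$ and $D_2$. Apply $JD_2A$ in the even steps and $D_1JA$ in the odd steps. Both have the form (5). □

We use the following classical facts on $\mathfrak{gl}_n$ (Fulton and Harris, 1991; Macdonald, 1995, Chapter I). Let $V=\mathbb C^n$. For a partition $\lambda$ with at most $n$ rows, let $V_\lambda$ be the corresponding irreducible representation, and let $\lambda'$ be the conjugate partition.

(F1) $\dim V_\lambda=\prod_{1\le a<b\le n}(\lambda_a-\lambda_b+b-a)/(b-a)$.

(F2) The irreducible components of $(\bigwedge V)^{\otimes n}$ are the $V_\lambda$ with $\lambda$ inside the $n\times n$ square, with multiplicities $\dim V_{\lambda'}$. This is the dual Cauchy identity.

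(F3) $V_\lambda\otimes V$ is the direct sum of the representations obtained by adding a box to a row $a\le n$ of $\lambda$, whenever the result is a partition.

(F4) The Casimir element $\sum_{i,j}E_{ij}E_{ji}$ acts on $V_\lambda$ as the scalar $\sum_a\lambda_a(\lambda_a+n+1-2a)$.

**Lemma 7** (spectrum). *The eigenvalues of $A^{\mathrm T}A$ belong to $\{0,\dots,2n-1\}$. The product $\Pi$ of the non-zero ones, with multiplicities, satisfies*

$$
\log\Pi\ge N(\log 2n-9).
$$

*Proof.* Reading each row of $x$ as a subset of $I$, identify the functions on $\mathcal X\times I$ with $(\bigwedge V)^{\otimes n}\otimes V$. Let $c_{si}$ be exterior multiplication by the $i$th basis vector in factor $s$. Then $A=\sum_{s,i}c_{si}\otimes E_{si}$.

We have $c_{si}^{\mathrm T}c_{sj}+c_{sj}c_{si}^{\mathrm T}=\delta_{ij}$, and $\sum_sc_{sj}c_{si}^{\mathrm T}$ is the action of $E_{ji}$ on $(\bigwedge V)^{\otimes n}$. Therefore

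$$
A^{\mathrm T}A=n-\sum_{i,j}E_{ji}\otimes E_{ij}.
$$

Twice the last sum is the Casimir element of the tensor product minus those of its two factors. By (F4), the sum equals $\lambda_a+1-a$ on the component in (F3) with a box added in row $a$. The eigenvalue of $A^{\mathrm T}A$ on this component is

$$
\mu_a:=n-1+a-\lambda_a\in\{0,\dots,2n-1\}.
$$

It remains to estimate the multiplicities. As $\lambda$ varies, $\{\mu_1<\dots<\mu_n\}$ runs over the $n$-subsets of $\{0,\dots,2n-1\}$. Its complement is $\{\lambda'_b+n-b:1\le b\le n\}$. Put

$$
\operatorname{Van}(\mu):=\prod_{a<b}(\mu_b-\mu_a),\qquad \omega(r):=2^{1-2n}\binom{2n-1}{r}.
$$

By (F1), $\dim V_\lambda$ is proportional to $\operatorname{Van}(\mu)$. Likewise $\dim V_{\lambda'}$ is proportional to the Vandermonde product of the complement, and hence to $\operatorname{Van}(\mu)\prod_a\omega(\mu_a)$. Let $P_0,\dots,P_{2n-1}$ be the orthonormal polynomials for $\omega$. Then

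$$
2^{-n^2}\dim V_\lambda\dim V_{\lambda'}=\Big(\det[P_j(\mu_a)]_{0\le j<n,\ 1\le a\le n}\Big)^2\prod_a\omega(\mu_a),
$$

since the two sides are proportional and both sum to one, by (F2) and the Cauchy–Binet formula. This distribution is the Krawtchouk ensemble; cf. Johansson (2001).

Adding a box in row $a$ replaces $\mu_a$ by $\mu_a-1$ in one of the two determinant factors. That factor vanishes if the box cannot be added. Expand both determinants along the column of $\mu_a$, and sum over the other $n-1$ points by Cauchy–Binet. The fraction of the $N$ eigenvalues that equal $r$ is found to be

$$
\phi(r)=\frac{\omega(r)}n\sum_{j<n}P_j(r)P_j(r-1).
$$

The $2n\times2n$ matrix $[\sqrt{\omega(r)}P_j(r)]$ is orthogonal. For $r\ge1$, the Cauchy–Schwarz inequality therefore gives

$$
\phi(r)\le\frac1n\sqrt{\frac{\omega(r)}{\omega(r-1)}}\le\frac1n\sqrt{\frac{2n}r}.
$$

For $r=0$ we use the generating function of the Krawtchouk polynomials: $\binom{2n-1}j^{1/2}P_j(r)$ is the coefficient of $z^j$ in $(1-z)^r(1+z)^{2n-1-r}$. If $S$ is binomial with parameters $2n$ and $1/2$, this gives

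$$
\phi(0)=\frac{2^{1-2n}}n\sum_{j<n}\sum_{i\le j}\binom{2n}i=\frac{\mathbb E|S-n|}{n}\le\frac1{\sqrt{2n}}.
$$

Since $u^{-1/2}\log(1/u)$ is decreasing on $(0,1]$ and has integral $4$, we conclude that

$$
\frac{\log\Pi}N=(1-\phi(0))\log2n-\sum_{r\ge1}\phi(r)\log\frac{2n}r\ \ge\ \log 2n-1-8.\qquad\square
$$

## 5 A network for the matrix

Let $n=2^q$ with $q\ge2$, and let $B$ be the least power of two with $B\ge q^2$. We lay out $B$ copies of the recursion (5), with unknowns $y^\sigma_t(x,i)$, $0\le\sigma<B$. The copies share their rigid links.

**Lemma 8** (the plan). *For every $K\ge1$, there is a separated plan whose system consists of $B$ independent copies of (5). It has $2nB$ classes, $2NB$ strands, and at most $(2K+1)N(B+Cq)$ links, where $C$ is an absolute constant.*

The proof occupies the rest of this section.

### 5.1 The graph

A *state* is an element of $\mathcal X\times\{+,-,0\}$. For $s\in I$, let $S_s$ act on matrices by moving row $r$ to row $r\oplus s$, where $\oplus$ is addition of binary digits modulo two. It acts on a state through its first component. We use two small networks.

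A *switch* has $q+1$ layers, each with one node per state. In stage $j=0,\dots,q-1$, state $z$ has a link labelled $0$ to $z$ and a link labelled $1$ to $S_{2^j}z$ in the next layer. *Passing with $s$* means following the binary digits of $s$. This takes $z$ to $S_sz$.

A *selector* is a series of $\log_2B$ pairs of parallel links, labelled $0$ and $1$. *Passing with $\sigma$* means following the binary digits of $\sigma$. Each selector is given a positive integer *weight*, which is used in Section 5.3.

The graph contains blocks $t=0,\dots,2K$, and each block contains rounds $i=0,\dots,n-1$. A round has a first and a second switch. Each output node of the first is joined to the input node of the second that has the same state:

- state $(x,0)$ by a *bundle* of $B$ parallel flexible links, which carry the unknowns $y_t^\sigma(x,i)$;
- state $(x,\pm)$ by a selector of weight $1$.

All links outside the bundles are rigid, including those introduced below.

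### 5.2 The diamonds

Fix $t<2K$, $(x,s)\in\mathcal X\times I$, and $\sigma$. We describe side $\eta\in\{+,-\}$ of the diamond $\Delta(t,x,s,\sigma)$. For $i\in I$, put

$$
z_i:=\begin{cases}(x-E_{si},0)&\text{if $x_{si}=1$ and term $i$ of (4) has sign $\eta$},\\ (x,\eta)&\text{otherwise.}\end{cases}
$$

The side begins at a node $\nu(t,x,s)$, and takes an *entry link* to round $0$ of block $t$. It enters round $i$ in state $S_sz_i$ and passes the first switch with $s$, which brings it to $z_i$. It then takes link $\sigma$ of the bundle, or passes the selector with $\sigma$. It passes the second switch with $s$, and so returns to $S_sz_i$. If $i<n-1$, a *transfer link* leads on to state $S_sz_{i+1}$ of the next round.

After round $n-1$, the side takes an *exit link* to a new selector, which it passes with $\sigma$. There are two cases.

- If $\eta=-\epsilon_t(x,s)$, the selector has weight $s+1$ and ends at the tail of the bundle for $y_{t+1}(x^\star,s)$. The side takes link $\sigma$ of that bundle, which we call the *output*.
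- On the other side, the selector has weight $s+2$ and ends at a new node.

Each side finishes with a *closing link* to $\nu(t+2,x,s)$.

The entry, exit and closing links and the last selector are specific to $(t,x,s,\eta)$, and are shared by all $\sigma$. Transfer links with the same ends are identified. By construction, the equation of $\Delta(t,x,s,\sigma)$ is (5) for copy $\sigma$.

For fixed $s$ and $i$, the state $z_i$ determines $(x,\eta)$. Moreover, $S_sz_i$ is the state that our definition assigns to the matrix $S_sx$, the row index $0$ and the side $\eta$, because the signs in (4) depend only on the entries of row $s$. So $S_sz_i$ determines $(S_sx,\eta)$, and hence $S_sz_{i+1}$, *without knowledge of $s$*. At most one transfer link therefore leaves any node.

A block has $n$ rounds and $3\cdot2^{n^2}$ states. Together with the links specific to its diamonds, it thus has $NB$ flexible and $O(Nq)$ rigid links. The graph is acyclic: place the nodes $\nu(t,\cdot,\cdot)$ just before block $t$, and the last selectors of step $t$ just after it.

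For fixed $(x,s,\sigma)$, the diamonds with $t$ of a given parity form a strand. A class consists of all strands with the same parity, $s$ and $\sigma$. Within a class, distinct pairs $(x,\eta)$ use distinct nodes in every layer of a round. In the blocks of the other parity the class uses only its outputs, whose ends are distinct for distinct $x$. So the sides of a diamond are internally disjoint, and the strands of a class are node-disjoint. This proves the counts in Lemma 8.

### 5.3 Separation

Put $c_0:=2qn+1$ and $M:=2qc_0$. Give the exit links of $(t,x,s)$ the length $w=-Ms$, and give all other links length zero.

Fix a class $\kappa$, with parameters $s^*$ and $\sigma^*$. Call $t$ *own* if it has the parity of $\kappa$, and *foreign* otherwise. Let $\alpha(s)$ and $\beta(\sigma)$ be the numbers of binary digits in which $s$ and $\sigma$ differ from $s^*$ and $\sigma^*$. We define $\gamma^\kappa:=\gamma_1+\gamma_2$.

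**The function $\gamma_1$.** Link $\sigma$ of a bundle receives $\beta(\sigma)$. A selector link receives the weight of the selector if its label differs from the corresponding digit of $\sigma^*$. All other links receive zero.

On either side of $\Delta(t,x,s,\sigma)$, each round contributes $\beta(\sigma)$, and the part after the rounds contributes $(s+2)\beta(\sigma)$. The sum before the output is $(n+s+1)\beta(\sigma)$. Hence $\gamma_1$ is coherent, with

$$
p(y_t^\sigma(x,i))=\big(t(n+1)+i\big)\beta(\sigma),\qquad p(\Delta(t,x,s,\sigma))=t(n+1)\beta(\sigma).
$$

**The function $\gamma_2$.** This is given by Table 1, and is zero on all other links. The sign $\pm$ is $+$ in the first switch of a round and $-$ in the second.

| Link | $t$ own | $t$ foreign |
|---|---|---|
| switch link in block $t$, round $i$, stage $j$, with label $\ell$ | $0$ if $\ell$ is digit $j$ of $s^*$, and $1$ otherwise | $c_0\pm2\alpha(i)\big(\delta_{j0}+(1-\ell)2^j\big)$ |
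| exit link of $(t,x,s)$ | $Ms+\alpha(s)$ | $Mn$ |
| closing link of $(t,x,s)$ | $0$ | $1$ |

Table 1: The function $\gamma_2$.

Passing an own switch with $s$ contributes $\alpha(s)$. Passing a foreign switch of round $i$ contributes $M/2\pm2(n-s)\alpha(i)$. The two sides of a diamond therefore have equal sums.

To verify the second condition for coherence, put

$$
\Phi(x):=\sum_{s,i}x_{si}(2i+1)\alpha(s).
$$

Choose integers $U_t$, for all integers $t$ of own parity, with $U_{t+2}=U_t+2Mn-M/2$. Set

$$
p(y^\sigma_t(x,i)):=\begin{cases}U_t-\Phi(x),&t\text{ own},\\ U_{t-1}-\Phi(x^\star)+(2n+1)\alpha(i)+Mi,&t\text{ foreign}.\end{cases}
$$

For $\Delta=\Delta(t,x,s,\sigma)$ with $t$ own, let $p(\Delta):=U_t-\Phi(x)$. Then

$$
\begin{aligned}
p(y_t^\sigma(x-E_{si},i))-p(\Delta)&=(2i+1)\alpha(s),\\
p(y_{t+1}^\sigma(x^\star,s))-p(\Delta)&=2n\alpha(s)+\big(Ms+\alpha(s)\big).
\end{aligned}
$$

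For $t$ foreign, let $p(\Delta):=U_{t-1}-\Phi(x^\star)-M/2$. Since $\Phi((x-E_{si})^\star)=\Phi(x^\star)+(2s+1)\alpha(i)$, we obtain

$$
\begin{aligned}
p(y_t^\sigma(x-E_{si},i))-p(\Delta)&=Mi+M/2+2(n-s)\alpha(i),\\
p(y_{t+1}^\sigma(x^\star,s))-p(\Delta)&=Mn+Mn.
\end{aligned}
$$

In both cases, the first line is the sum over $i$ rounds and one switch, and the second is the sum over $n$ rounds and the exit link. So $\gamma_2$ is coherent.

**Condition (3).** The function $w+\gamma^\kappa$ equals $\alpha(s)$ on own exit links and $M(n-s)$ on foreign ones. It is positive on foreign switch links, because $c_0>2qn$. Hence it is non-negative everywhere, and it vanishes on the links of class $\kappa$.

A link outside the class whose tail belongs to the class is of one of four kinds:

- an own switch link whose label disagrees with $s^*$;
- a selector or bundle link whose label disagrees with $\sigma^*$;
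- an own exit link with $s\ne s^*$;
- a foreign switch link or a foreign closing link, leaving the head of a bundle.

It cannot be a transfer link, since that is the only link leaving its tail. The function $w+\gamma^\kappa$ is positive on all four kinds. This proves (3), and Lemma 8. □

## 6 The lower bound

**Theorem 9** (worst-case sensitivity). *There is an absolute constant $c>0$ with the following property. For each $k\ge2$ there is an $m_0(k)$ such that, for all $m\ge m_0(k)$, there is an acyclic network with at most $m$ links and at most $k$ OD pairs, with fixed demands and positive, strictly increasing affine link costs, in which the equilibrium is strictly complementary and*

$$
\frac{\partial\pi_\kappa}{\partial\rho}=\frac{\partial v_a}{\partial d_\kappa}\ \ge\ \left(\frac{c\sqrt k}{\log k}\right)^m\qquad\text{at }\rho=0
$$

*for some OD pair $\kappa$ and a toll $\rho$ on some link $a$.*

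*Proof.* A network with one link has derivative $1$. By decreasing $c$, we may therefore assume that $k$ is large. Take the largest $q$ for which $2nB+3\le k$, and put $k':=2nB$. As $B<2q^2$, we have $n=\Omega(k/\log^2k)$.

Lemmas 5 and 8 give a skeleton with $k'$ OD pairs that realizes $Q:=BR^{k'}$ independent copies of (5). By Lemma 6, each copy satisfies $y_{2K}=(A^{\mathrm T}A)^Ky_0$, with $y_0$ arbitrary.

Let $\theta_1,\dots,\theta_r$ be the non-zero eigenvalues of $A^{\mathrm T}A$, with multiplicities. The matrix is symmetric and integral, and by Lemma 7 the eigenvalues are integers. They therefore have linearly independent *integer* eigenvectors $g_1,\dots,g_r$. In each copy,

$$
g_j^{\mathrm T}y_{2K}=\theta_j^K\,g_j^{\mathrm T}y_0 .
$$

Introduce unknowns $\xi_0,\dots,\xi_Q$. To copy number $i=1,\dots,Q$, append the equations

$$
g_1^{\mathrm T}y_0=\xi_{i-1},\qquad g_{j+1}^{\mathrm T}y_0=g_j^{\mathrm T}y_{2K}\quad(1\le j<r),\qquad \xi_i=g_r^{\mathrm T}y_{2K}. \tag{6}
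$$

They force $\xi_i=\Pi^K\xi_{i-1}$, so that

$$
\xi_Q=\Gamma\xi_0,\qquad\Gamma:=\Pi^{KQ}.
$$

By linear independence of the $g_j$, they have a solution with $\xi_0=1$.

The coefficients in (6) depend only on $n$. Lemma 3 therefore appends these equations with two more OD pairs and at most $C_n$ links per copy, where $C_n$ is independent of $K$ and $R$. Lemma 4 then gives a traffic model with $k'+3\le k$ OD pairs in which the two derivatives coincide and are at least $\Gamma/2$.

It remains to count the links. As $R\to\infty$, their number per copy is at most

$$
(2K+1)N(1+C/q)+4N+C_n+o(1).
$$

Fix $K$ so large that this is at most $2KN(1+2C/q)$ for all large $R$. Given a large $m$, take the largest $R$ with $2KN(1+2C/q)Q\le m$. The network then has at most $m$ links. Since $(R+1)^{k'}/R^{k'}\to1$, we also have $m\le2KN(1+3C/q)Q$ once $m$ is large enough in terms of $k$.

Lemma 7 now gives

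$$
\frac{\log\Gamma}m\ \ge\ \frac{\log 2n-9}{2(1+3C/q)}\ \ge\ \tfrac12\log n-O(1)\ \ge\ \log\frac{\sqrt k}{\log k}-O(1).
$$

The middle inequality uses $\log n=q\log2$, and the implied constants are absolute. The factor $1/2$ in $\Gamma/2$ is absorbed into $c$. □

Theorems 2 and 9 together prove (1).

## Final comments

Separability does protect the equilibrium costs of a fixed demand model, in the strong sense that their Lipschitz constant with respect to tolls is bounded independently of the cost functions. By Theorem 9, no such bound can have the form $C^m$ with an absolute constant $C$. For any $\varepsilon>0$ and all large $k$, it cannot have the form $C_k\,k^{(1/2-\varepsilon)m}$ either. This remains so if one assumes positive cost derivatives and strict complementarity.

Our examples are not meant to resemble road networks. Their slopes are of very different sizes, and necessarily so: comparing with $y=0$ in (2) shows that $|y_b|\le\sqrt{D_b/D_a}$. Theorem 9 is also a local statement, and gives no lower bound on the length of the toll interval in which the large derivative persists.

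Two questions remain. The first is whether the factor $\log k$ in (1) can be removed. It arises from sharing switches of logarithmic depth between $B$ copies. The second is how small $m$ can be. Our threshold $m_0(k)$ is more than exponential in $k$, and we do not know whether the exponent $1/2$ is already attained when $m$ is polynomial in $k$.

## References

N. Alon and V. H. Vu, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *Journal of Combinatorial Theory*, 79A (1997), pp. 133–160.

arXiv:2612.47681, "How many bits do shortest paths require? Integer weights, real aspect ratios and planar boundary sources," preprint.

M. J. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, New Haven, CT, 1956.

A. Bernstein, G. Bodwin, and N. Wein, "Are there graphs whose shortest path structure requires large edge weights?" arXiv:2308.13054, 2023.

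G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang, "The discrepancy of shortest paths," in *Proceedings of ICALP*, 2024; arXiv:2401.15781.

W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Mathematical Programming*, 34 (1986), pp. 251–264.

D. Coppersmith and M. Elkin, "Sparse sourcewise and pairwise distance preservers," *SIAM Journal on Discrete Mathematics*, 20 (2006), pp. 463–501.

F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," arXiv:2108.03616, 2021.

M. Englert, T. Franke, and L. Olbrich, "Sensitivity of Wardrop equilibria," *Theory of Computing Systems*, 47 (2010), pp. 3–14.

W. Fulton and J. Harris, *Representation Theory: A First Course*, Springer-Verlag, New York, NY, 1991.

J. Håstad, "On the size of weights for threshold gates," *SIAM Journal on Discrete Mathematics*, 7 (1994), pp. 484–492.

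W. Hesse, "Directed graphs requiring large numbers of shortcuts," in *Proceedings of the 14th ACM–SIAM Symposium on Discrete Algorithms*, 2003, pp. 665–669.

H. Huang, "Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture," *Annals of Mathematics*, 190 (2019), pp. 949–955.

A. Itai, "Two-commodity flow," *Journal of the ACM*, 25 (1978), pp. 596–611.

K. Johansson, "Discrete orthogonal polynomial ensembles and the Plancherel measure," *Annals of Mathematics*, 153 (2001), pp. 259–296.

M. Josefsson and M. Patriksson, "Sensitivity analysis of separable traffic equilibrium equilibria with application to bilevel optimization in network design," *Transportation Research*, 41B (2007), pp. 4–31.

I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, Oxford University Press, Oxford, UK, second ed., 1995.

F. P. Preparata and J. Vuillemin, "The cube-connected cycles: A versatile network for parallel computation," *Communications of the ACM*, 24 (1981), pp. 300–309.

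G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and its Applications*, 112 (1989), pp. 189–193.

M. J. Todd, "A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Operations Research*, 38 (1990), pp. 1006–1018.
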